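# Fully Dynamic k-Center Clustering with Outliers Reduces to Near Neighbor Search

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *metric $k$-center problem with $z$ outliers*, all but $z$ points of a set $P$ must be covered by $k$ balls of minimum radius centered in $P$. For spaces of bounded doubling dimension, it is known how to process insertions and deletions in time independent of $k$ and $z$, and how to report a constant-factor solution in time independent of $z$. We show that this is possible in every metric space that supports fast dynamic approximate near neighbor search.

Suppose that $c$-approximate near neighbor search takes time $T$ per adaptively chosen operation. We obtain a randomized $71c$-approximation with expected amortized update time $O(T\log^3 N\log\Delta)$ and expected query time $O(kT\log^5 N\log\log\Delta)$. Here $N$ bounds the number of operations and $\Delta$ is the aspect ratio. Both $k$ and $z$ are part of the query, neither is exceeded, and the adversary may be adaptive. For points in a fixed planar or minor-free graph, this gives a constant ratio with polylogarithmic update time. We also prove a converse: constant-factor near neighbor search is possible in time $\tilde O(N^{\varepsilon})$ for every $\varepsilon>0$ if and only if the same holds for dynamic $k$-center with outliers, when the covered points are listed on request.

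## 1 Introduction

A single stray point can determine the radius of a $k$-center clustering. Charikar, Khuller, Mount, and Narasimhan [12] therefore proposed the *$(k,z)$-center problem*, in which $z$ points may stay uncovered, and gave a 3-approximation. The optimal polynomial-time ratio of 2 was reached by Chakrabarty, Goyal, and Krishnaswamy [9].

We study this problem when points are inserted and deleted. If the algorithm can only evaluate distances, then updates cost $\Omega(k)$ [3] and $\Omega(z)$ [10]. The second bound is especially harmful, since $z$ may be a constant fraction of the data. Biabani, Hennes, Monemizadeh, and Schmidt [8] avoid both bounds in spaces of doubling dimension $\dim$. Their update time does not depend on $k$ or $z$, and their query time is linear in $k$ and does not depend on $z$. Both times are exponential in $\dim$, and they ask whether wider classes of metric spaces can be handled. Their result does not apply to trees, planar graphs, or high-dimensional Euclidean spaces.

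We answer this question for constant approximation ratios. The only property of the space that is needed is that near neighbors can be found quickly.

**Our setting** Let $(M,d)$ be a metric space. A multiset $P$ of points from $M$, initially empty, undergoes insertions and deletions. We write $n=|P|$. All nonzero distances between inserted points lie in $[1,\Delta]$. We know $\Delta\ge4$ and a bound $N\ge\log\Delta$ on the number of updates and queries.

A query specifies $1\le k\le n$ and $0\le z<n$. The *radius* of $C\subseteq P$ is the least $\rho$ such that at least $n-z$ points of $P$ are within distance $\rho$ of $C$. We denote by $\mathrm{OPT}$ the minimum radius over all $C$ with $|C|\le k$. The adversary is *adaptive*, that is, it may choose each operation after seeing the earlier answers. "With high probability" (w.h.p.) means with probability at least $1-N^{-a}$, for any fixed constant $a$.

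A *$c$-near neighbor structure* is created for a radius $\tau>0$ and stores a multiset $X$ under insertions and deletions. On a query point $p$, it returns either a point of $X$ within distance $c\tau$ of $p$, or $\bot$. It may return $\bot$ only if no point of $X$ is within distance $\tau$ of $p$. Subject to this, its answers are arbitrary, and they need not be consistent with each other.

We require the structure to be correct w.h.p. on $\operatorname{poly}(N)$ adaptively chosen operations with $|X|\le N$. We let $T\ge\log N$ bound its expected amortized time per operation, including creation, and the time to evaluate a distance. Time bounds that contain $T$ inherit this amortization. In the proofs we treat its answers as correct, since its error probability simply adds to ours.

**Our result compared to related work** Our main result is a reduction with polylogarithmic overhead.

**Theorem 1.1** (Main theorem). *Let $(M,d)$ be a metric space with a $c$-near neighbor structure of operation time $T$. There is a randomized algorithm that handles insertions and deletions in expected amortized time $O(T\log^3N\log\Delta)$. Given any $k$ and $z$, it returns at most $k$ centers from $P$ in expected time $O(kT\log^5N\log\log\Delta)$. W.h.p., also against an adaptive adversary, every answer leaves at most $z$ points at distance more than $71c\cdot\mathrm{OPT}$ from the centers.*

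Known near neighbor structures give the following bounds. The notation $\tilde O$ hides factors polylogarithmic in $N$, $\Delta$ and, for graphs, $|M|$.

**Corollary 1.2.** *The guarantee of Theorem 1.1 holds with update time $\tilde O(t)$ and query time $\tilde O(kt)$ in these cases.*

1. *$M$ is a static, preprocessed, edge-weighted graph that excludes a fixed minor. The ratio is $72$ and $t=1$.*
2. *$M$ is any static, preprocessed, edge-weighted graph and $\ell\ge1$ is an integer. The ratio is $O(\ell)$ and $t=\ell|M|^{1/\ell}$.*
3. *The points lie in a known ball of radius $\Delta$ in Euclidean space $\mathbb R^\nu$, and $c>1$ is a constant. The ratio is $O(c)$ and $t=\nu^2N^{1/c^2+o(1)}$.*

Table 1: Fully dynamic algorithms for $(k,z)$-center. Logarithmic factors are omitted and $\varepsilon$ is constant.

| Ref. | Metric | Update time | Query time | Outliers | Approx |
|---|---|---|---|---|---|
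| [10] | general | $(k+z)^2$ | $(k+z)^2$ | $z$ | $14+\varepsilon$ |
| [7] | general | $k^6$ | solution maintained | $(1+\varepsilon)z$ | $4+\varepsilon$ |
| [17] | doubling | $2^{O(\dim)}$ | $2^{O(\dim)}(k+z)^2$ | $z$ | $3+\varepsilon$ |
| [8] | doubling | $2^{O(\dim)}$ | $2^{O(\dim)}k$ | $z$ | $3+\varepsilon$ |
| Thm 1.1 | with $c$-near neighbors | $T$ | $kT$ | $z$ | $71c$ |
| Cor 1.2 | minor-free | $1$ | $k$ | $z$ | $72$ |
| Cor 1.2 | $\mathbb R^\nu$ | $\nu^2N^{1/c^2+o(1)}$ | $k\nu^2N^{1/c^2+o(1)}$ | $z$ | $O(c)$ |

Table 1 compares these bounds with earlier ones. In doubling metrics, [8] remains preferable: it has a much smaller ratio, is deterministic, and has worst-case bounds. Outside doubling metrics, we know of no earlier constant-factor algorithm that respects both budgets and has sublinear update time for all $k$ and $z$. Recent work [19] removes the dependence on $\Delta$, but discards additional outliers.

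Without outliers, Bateni *et al.* [3] use locality-sensitive hashing to obtain a trade-off like that of Corollary 1.2(3) against an oblivious adversary. Adaptive adversaries are treated in [1, 14], with update times that grow with $k$. Near neighbor search has been used as a subroutine for dynamic facility location [6].

Our second result shows that the hypothesis of Theorem 1.1 is necessary, up to factors $N^\varepsilon$, for algorithms that can list the points they cover.

**Theorem 1.3** (Equivalence). *For any class of metric spaces the following are equivalent. In both statements, correctness is w.h.p. against an adaptive adversary, times are expected and amortized, and constants depend only on the class and on $\varepsilon$.*

1. *For every $\varepsilon>0$ there are a constant $c$ and a $c$-near neighbor structure that takes time $\tilde O(N^\varepsilon)$ per operation on sequences of $N$ operations.*
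2. *For every $\varepsilon>0$ there are a constant $\alpha$ and a dynamic $(k,z)$-center algorithm with update time $\tilde O(N^\varepsilon)$. It reports at most $k$ centers in time $\tilde O(kN^\varepsilon)$, and on request lists $n-z$ points within $\alpha\cdot\mathrm{OPT}$ of them in time $\tilde O((k+n-z)N^\varepsilon)$.*

Here a distance evaluation counts as one step. We also show that every fast black-box reduction has ratio at least $c$ (Lemma 4.2).

**Challenges without a doubling bound.** The algorithm of [8] stores exact weights of neighborhoods in a navigating net and simulates the greedy algorithm of [12] on them. This is fast because each point lies in few neighborhoods. In a star, one point can lie in all of them, and the adversary can insert and delete it repeatedly. Moreover, a near neighbor structure cannot count. Sampling estimates the size of a ball, but an error of one point may change the optimal radius by an arbitrary factor.

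**Our approach.** We fix a radius and a price $\lambda$, measured in points, for opening a center. We maintain disjoint sets of about $\lambda$ nearby points, called *units*, whose union contains every cluster worth its price. Units that touch are greedily matched. Since units last for many updates, we can afford to inspect all their points when they are created or destroyed.

Unmatched units do not touch each other, so their exact sizes can be compared directly. A matched pair has noticeably more than $\lambda$ points. This surplus replaces exact counting: when we open a center at a random point of the pair, the outliers that we additionally cover pay for the risk of a bad choice. Finally, we combine the solutions for two neighboring prices to meet the budget $k$.

Pricing centers and combining two solutions goes back to Jain and Vazirani [15]. Random choices of centers in the presence of outliers appear in [7, 13]. Our *sketches* adapt the successive sampling of Mettu and Plaxton [16], in the lazy dynamic form of Bhattacharya *et al.* [4, 5].

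## 2 Our data structure

This section describes what we store. Appendix A explains how it is maintained. Throughout, $\gamma$ is a sufficiently large constant.

**Scales and levels.** The *scales* are $\tau_0=1/(36c)$ and the numbers $2\cdot1.01^i$ for $i=0,1,\dots$, up to the first one that is at least $2\Delta$. We keep a separate structure for each scale $\tau$. Two points are *adjacent* if their distance is at most $\tau$. A *clique* is a set of pairwise adjacent points. A *hop* is the length $c\tau$.

Each scale has *levels* $j=0,\dots,J$, with sizes $q_0=1$ and $q_{j+1}=\lfloor1.1q_j\rfloor+1$. Here $J=O(\log N)$ is the first index with $q_J>N$. Level $j$ is responsible for the prices between
$$\lambda_j^-=1.1(q_j-1)\qquad\text{and}\qquad\lambda_j^+=1.5q_j .$$
Note that $\lambda_0^-=0$, $\lambda_J^-\ge N$, $\lambda_{j+1}^-\le1.21q_j$ and $q_{j+1}\le2q_j$. We omit $j$ when the level is fixed.

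**Units.** Each level partitions $P$ into *units* and *loose* points. A unit is either a *seed* together with a *ring* of fewer than $q$ further points, or a *bundle*. The seed or the bundle is the *core* of the unit. A core never gains points after its creation. Each unit has a fixed *anchor* in $M$, which need not remain in $P$. We let $W$ be the set of points that are not in a seed.

**Matching.** Some units are *matched* in disjoint *pairs*. We let $Y$ be the set of points in matched units. The unmatched units are kept sorted by size.

**Sketches.** For each power of two $K<2N$, each level has a *sketch*. The sketch is either *blocked*, or it partitions the matched units into *groups*.

**Pieces.** The *pieces* of a level are its pairs and its unmatched units of size at least $\lambda^+$. We maintain $|Y|$ and the total size of the pieces. For $j\ge1$, we also maintain the list $\mathcal L_j$ of the pieces of level $j-1$ that are disjoint from $Y_j$.

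**Three lemmas on the data structure.** The following statements are proved in Appendix A.

**Lemma 2.1** (Invariants). *After every update, every level satisfies (I1)–(I3), and w.h.p. (I4).*

- *(I1) Every core has at least $0.9q$ and fewer than $2q$ points. All points of a unit are within $2$ hops of its anchor.*
- *(I2) No loose point is adjacent to a seed point.*
- *(I3) Points in different unmatched units are not adjacent. The anchors of a pair are within $5$ hops of each other.*
- *(I4) Every clique contained in $W$ has at most $\lambda^-$ points.*

*Moreover, for any point $x$ we can find in time $O(T\log N)$ a set $A(x)$ of at most two unmatched units, each with a point within one hop of $x$. If $|A(x)|\le1$, then $A(x)$ contains every unmatched unit with a point adjacent to $x$.*

Thus a unit has fewer than $3q$ points and diameter at most $4$ hops. A pair has at least $1.8q$ points. A piece has at least $1.5q$ points and diameter at most $9$ hops.

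**Lemma 2.2** (Sketches). *A sketch that is not blocked has $O(K\log^2N)$ groups, and anchors in the same group are within $6$ hops of each other. W.h.p., the following holds at every query: if $\tau\ge2\,\mathrm{OPT}$ and a sketch with $K\ge k$ is blocked, then $|Y|\ge n-z$.*

**Lemma 2.3** (Update time). *Each level of each scale can be maintained in expected amortized time $O(T\log^2N)$.*

## 3 Our algorithm

**Overview** Fix a query $(k,z)$ and a scale $\tau$. The procedure PROBE examines one level. Unless it rejects the scale, it has one of two outcomes.

- It returns a *partial cover* $(C,D)$. Here $|C|\le k$, the set $D$ lies within $21$ hops of $C$, and
$$|D|+\lambda^-(k-|C|)\ge n-z. \tag{1}$$
So it suffices to gain $\lambda^-$ new points with each unused center.
- It declares the level *dense*. This means that at least $n-z$ points lie within $5$ hops of the pieces of the level.

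---
**Procedure** PROBE($j$)

1. If $|Y|\ge n-z$, return *dense*. Take the sketch with $k\le K<2k$. If it is blocked, *reject*.
2. Choose one unit from every group. Let $\mathcal Q$ be the set of pairs that contain a chosen unit.
3. Repeat the following *trial* $\lceil\gamma\ln N\rceil$ times.
   - (a) Draw a uniformly random *representative* from the points of each pair in $\mathcal Q$.
   - (b) Process the representatives $x$ one by one. Compute $A(x)$ and query $x$ in a near neighbor structure on the *leaders* chosen so far. Make $x$ a leader if the answer is $\bot$ and $A(x)$ is disjoint from $A(x')$ for all these leaders $x'$.
   - (c) Let $\kappa$ be the number of leaders. An unmatched unit is *taken* if it is in $A(x)$ for a leader $x$, and *free* otherwise. Let $D_0$ be the union of $Y$ and the taken units.
   - (d) If $D_0$ and the free units of size at least $\lambda^+$ together have at least $n-z$ points, return *dense*.
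   - (e) If $\kappa\le k$, select the $k-\kappa$ largest free units among those of size more than $\lambda^-$, or all of these if there are fewer. Let $C$ consist of the leaders and one point of each selected unit. Let $D$ be the union of $D_0$ and the selected units. If (1) holds, return $(C,D)$.
4. *Reject*.

---

The set $D$ is stored implicitly. It consists of $Y$ and at most $2k$ unmatched units, which we mark.

Level $J$ has no units and always gives the partial cover $(\emptyset,\emptyset)$. We regard a fictitious level $-1$ as dense. Unless a probe rejects, binary search therefore finds a level $j$ with a partial cover such that level $j-1$ is dense. This does not require monotonicity. If $j=0$, then $\lambda^-=0$ and $C$ is already a solution. Otherwise we spend the unused centers on pieces of level $j-1$.

---
**Procedure** COMPLETE($j,C,D$)

1. Go through the pieces in $\mathcal L_j$ as long as $|C|<k$. From each, draw $s=\lceil\gamma\ln N\rceil$ independent uniform points. If none of them is in $D$, add one of them to $C$. The set $D$ is not changed.
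2. Return $C$.

---
**Algorithm 1:** QUERY($k,z$)

1. To *test* a scale, run the binary search over its levels. If a probe rejects, the test fails. Otherwise it yields $C$ if $j=0$, and COMPLETE($j,C,D$) if $j\ge1$.
2. Test $\tau_0$. If the test succeeds, return its centers.
3. Test the largest scale, and return an arbitrary point if the test fails. Otherwise, find by binary search a scale whose test succeeds while the test of the preceding scale fails. Return its centers.

---

**Analysis** We first check that the outcomes of PROBE mean what we claimed.

**Lemma 3.1** (Valid outcomes). *If PROBE returns $(C,D)$, then this is a partial cover. If it returns "dense", then the level is dense.*

*Proof.* A unit of $A(x)$ lies within $1+4=5$ hops of $x$. A representative that is not a leader is within one hop of a leader, or shares such a unit with a leader. So every representative is within $1+4+1=6$ hops of a leader.

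Let $p\in Y$, let $u$ be the chosen unit in the group of $p$'s unit, and let $x$ be the representative of the pair containing $u$. Then $x$ is within $2+5$ hops of the anchor of $u$, and this anchor is within $6+2$ hops of $p$. Hence $p$ is within $6+7+8=21$ hops of a leader. Taken and selected units are within $5$ hops of $C$. This proves the first claim.

The points counted in Step 1 or Step 3(d) lie in pieces or in taken units. A taken unit is within $5$ hops of a leader, and every leader lies in a piece. This proves the second claim. $\square$

The next lemma is the heart of the proof. It compares one trial with the optimum without losing a single point.

**Lemma 3.2** (Exact charging). *Let $\tau\ge2\,\mathrm{OPT}$ and assume (I1)–(I4). With probability at least $1/6$, a trial satisfies, for all $\lambda\in[\lambda^-,\lambda^+]$,*
$$n-z\ \le\ |D_0|+\lambda(k-\kappa)+\sum_{u\text{ free}}\max\{|u|-\lambda,0\}. \tag{2}$$

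*Proof.* An optimal solution gives $k$ disjoint, possibly empty cliques with at least $n-z$ points in total. Call such a clique *seeded* if it contains a seed point. Let $k'$ be the number of seeded cliques and let $I$ be their union. By (I4), each of the other cliques has at most $\lambda^-\le\lambda$ points, so
$$n-z\le|I|+\lambda(k-k'). \tag{3}$$

Let $Z=Y\setminus I$. The pairs in $\mathcal Q$ are disjoint and have at least $1.8q$ points each. So the expected number of representatives in $Z$ is at most $|Z|/(1.8q)$. By Markov's inequality, with probability at least $1-1.5/1.8=1/6$,
$$\lambda^+\cdot\#\{\text{representatives in }Z\}\le|Z|. \tag{4}$$
We show that (4) implies (2), whatever the near neighbor structures answer.

Let $H$ be the set of unmatched units that meet $I$. Let $f$ be the number of free units in $H$, and let $e$ be the total size of the taken units not in $H$. By (I2), $I$ has no loose points. Therefore
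$$|I|\ \le\ |Y|-|Z|+\sum_{u\in H}|u|\ \le\ |D_0|-|Z|-e+\lambda f+\sum_{u\text{ free}}\max\{|u|-\lambda,0\}. \tag{5}$$

*Claim.* $\lambda(\kappa+f)\le\lambda k'+e+|Z|$.

We charge each free unit in $H$ to a seeded clique that meets it. For a leader $x$, we apply the first case that fits.

**Case 1:** $A(x)$ contains a unit of $H$. We charge $x$ to a seeded clique that meets this unit.

**Case 2:** $|A(x)|=2$. Both units are taken and are not in $H$. They contribute at least $1.8q\ge\lambda$ to $e$. No other leader uses them, as the sets $A(x)$ of the leaders are disjoint.

**Case 3:** $x\in I$. We charge $x$ to its own seeded clique. This clique meets no unmatched unit. Indeed, such a unit would be in $H$ and would have a point adjacent to $x$. Since $|A(x)|\le1$, it would be in $A(x)$, and Case 1 would apply.

**Case 4:** $x\in Z$. By (4), $\lambda$ times the number of these leaders is at most $|Z|$.

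No seeded clique is charged twice. The charges from free units and from Case 1 pass through distinct unmatched units, and by (I3) a clique meets at most one unmatched unit. The cliques of Case 3 meet no unmatched unit, and they are distinct because leaders are pairwise nonadjacent. This proves the claim.

Combining (3), (5) and the claim gives (2). $\square$

**Lemma 3.3** (Large scales are accepted). *W.h.p., PROBE never rejects a scale $\tau\ge2\,\mathrm{OPT}$.*

*Proof.* By Lemma 2.2, Step 1 does not reject. By Lemma 3.2, it suffices to show that a trial satisfying (2) returns. Let $f^-$ be the number of free units of size more than $\lambda^-$, and $f^+$ the number of free units of size at least $\lambda^+$.

If $\kappa+f^+\ge k$, take $\lambda=\lambda^+$. The right side of (2) is the number of points counted in Step 3(d), plus $\lambda^+(k-\kappa-f^+)\le0$. So Step 3(d) returns.

If $\kappa+f^-\le k$, take $\lambda=\lambda^-$. Step 3(e) selects all $f^-$ units, and (2) is exactly (1).

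Otherwise $f^+<k-\kappa<f^-$. Take $\lambda$ to be the size of the $(k-\kappa)$-th largest free unit, which lies between $\lambda^-$ and $\lambda^+$. The right side of (2) then equals $|D|$, so (1) holds. $\square$

**Lemma 3.4** (Combining two levels). *Let $(C,D)$ be returned by PROBE($j$), where $j\ge1$, and let level $j-1$ be dense. Then COMPLETE takes expected time $O(k\log^2N)$. W.h.p., at least $n-z$ points are within $35$ hops of its output.*

*Proof.* A piece with more than a sixth of its points in $D$ receives a center with probability at most $(5/6)^s$. So w.h.p. every piece that receives a center has at least $\frac56\cdot1.5q_{j-1}=1.25q_{j-1}\ge\lambda_j^-$ points outside $D$. These points are within $9$ hops of the new center. Pieces are disjoint. Hence, if the procedure ends with $k$ centers, the coverage follows from (1).

Otherwise it has examined all of $\mathcal L_j$. Then every piece of level $j-1$ contains a center or meets $D$, since the pieces outside $\mathcal L_j$ meet $Y_j\subseteq D$. So every piece lies within $21+9$ hops of the centers. As level $j-1$ is dense, at least $n-z$ points lie within $35$ hops.

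For the running time, note that $|D\setminus Y_j|\le2k\cdot3q_j\le12kq_{j-1}$. For each piece of $\mathcal L_j$, consider the fraction of its points that lie in $D$. These fractions sum to at most $12kq_{j-1}/(1.5q_{j-1})=8k$. Thus in expectation at most $8ks$ pieces are examined without receiving a center. At most $k$ pieces receive one, and each examination takes time $O(s)$. $\square$

**Lemma 3.5** (Approximation guarantee). *W.h.p., QUERY returns at most $k$ points of $P$ with radius at most $\rho\le71c\cdot\mathrm{OPT}$. Here $\rho=0$ if the final scale is $\tau_0$, and $\rho=35c\tau$ for any other final scale $\tau$.*

*Proof.* By Lemmas 3.1 and 3.4, a successful test at scale $\tau$ gives radius at most $35c\tau$. For $\tau_0$ this is less than $1$, so the radius is $0$.

If the test of $\tau_0$ fails, then $\mathrm{OPT}>0$ by Lemma 3.3, and hence $\mathrm{OPT}\ge1$. By the same lemma the largest scale succeeds. If the final scale is $\tau=2$, then $\tau\le2\,\mathrm{OPT}$. Otherwise $\tau/1.01$ failed, so $\tau<2.02\,\mathrm{OPT}$. In both cases $35c\tau\le71c\cdot\mathrm{OPT}$. $\square$

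**Lemma 3.6** (Query time). *QUERY takes expected time $O(kT\log^5N\log\log\Delta)$.*

*Proof.* A trial handles $O(k\log^2N)$ representatives in time $O(T\log N)$ each. The count in Step 3(d) is the total size of the pieces plus that of the taken units smaller than $\lambda^+$. Step 3(e) inspects $O(k)$ units in sorted order. So PROBE takes time $O(kT\log^4N)$. A test makes $O(\log\log N)$ probes and at most one call to COMPLETE. There are $O(\log\log\Delta)$ tests. $\square$

**Proof of Theorem 1.1.** There are $O(\log\Delta)$ scales with $O(\log N)$ levels each, so Lemma 2.3 gives the update time. Lemmas 3.5 and 3.6 give the ratio and the query time.

Every probability bound, here and in Appendix A, concerns fresh random choices and holds conditioned on the entire past. The adversary may therefore be adaptive. There are $\operatorname{poly}(N)$ bad events, each of probability $N^{-\Omega(\gamma)}$, and a union bound finishes the proof. $\square$

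## 4 Near neighbor search is necessary

The converse needs only $k=1$. The idea is to insert many copies of a query point, so that the best ball must contain it. For this to work, the stored points must have no dense balls of their own.

**Lemma 4.1** (From clustering to near neighbors). *Suppose that a dynamic algorithm has update time $T'$ and, given $m\le n$, reports in time $O(mT')$ a center $x$ and $m$ points within $\alpha\cdot\mathrm{OPT}$ of $x$, for $k=1$ and $z=n-m$. Suppose this holds on $O(N^2)$ adaptively chosen operations. Then for every fixed integer $\ell\ge1$ there is a $(1+2\alpha^2)^\ell$-near neighbor structure that handles $N$ operations in amortized time $O(N^{1/\ell}T')$.*

*Proof.* Let $m=\lfloor N^{1/\ell}\rfloor+1$ and $r_i=(1+2\alpha^2)^i\tau$. We keep multisets $X_0,X_1,\dots$ of *tokens*, each in its own instance of the algorithm. A token of $X_i$ is a location with a nonempty list of stored points, all within distance $r_i-\tau$ of it. Every stored point is in exactly one list. We maintain that no ball of radius $2\alpha r_i$ around a token of $X_i$ contains $m$ tokens of $X_i$.

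An inserted point becomes a token of $X_0$. Whenever $X_i$ gains a token, we repeat the following while $|X_i|\ge m$. We ask for a center $x$ and $m$ tokens. If one of them is farther than $2\alpha^2r_i$ from $x$, then $\mathrm{OPT}>2\alpha r_i$, so the invariant holds and we stop. Otherwise we replace the $m$ tokens by one token of $X_{i+1}$ at $x$, and concatenate their lists. This is valid because $r_i-\tau+2\alpha^2r_i=r_{i+1}-\tau$.

At most $N/m^i$ tokens ever enter $X_i$, so $X_\ell$ stays empty. To delete a point, we find its token by following at most $\ell$ replacement pointers. We remove the point from the list, and delete the token if the list becomes empty. Updates take amortized time $O(mT')$.

To answer a query $y$, we do the following for each nonempty $X_i$. We insert $m$ copies of $y$, ask for $m+1$ points, and remove the copies. If the answer contains a token within distance $2\alpha r_i$ of $y$, we return a point from its list. That point is within $(2\alpha+1)r_i\le r_\ell$ of $y$. If this never happens, we return $\bot$. The time is $O(mT')$.

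Suppose a stored point is within $\tau$ of $y$, and its token is in $X_i$. The token is within $r_i$ of $y$, so $\mathrm{OPT}\le r_i$. The $m+1$ reported points are then within $2\alpha r_i$ of each other. They include a token, since there are only $m$ copies of $y$. By the invariant they also include a copy of $y$. So we do not return $\bot$. $\square$

**Proof of Theorem 1.3.** Statement 2 implies Statement 1 by Lemma 4.1, with $\ell=\lceil2/\varepsilon\rceil$ and the algorithm for $\varepsilon/4$.

For the other direction, apply Theorem 1.1 to a structure with a sufficiently small exponent. It remains to list the covered points. For each possible value $\rho$ in Lemma 3.5, we keep $P$ in a near neighbor structure of radius $\rho$, using radius $\tau_0$ for $\rho=0$. We query each center repeatedly and temporarily delete the answers, until $n-z$ points have been found. This takes time $O((k+n-z)T)$, and the points are within $c\rho\le71c^2\cdot\mathrm{OPT}$ of the centers. $\square$

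Finally, a standard hidden-pair instance shows that the ratio in Theorem 1.1 must be linear in $c$.

**Lemma 4.2** (Dependence on $c$). *Let $1\le\alpha<c$. Consider an algorithm that accesses the metric only through distance evaluations and arbitrary $c$-near neighbor structures. If it returns an $\alpha$-approximation with probability at least $2/3$, then it needs $\Omega(n^2)$ distance evaluations for $n$ insertions and one query.*

*Proof.* Let all distances be $c$, except that one uniformly random pair is at distance $1$. A near neighbor structure can answer without knowing the pair. For $\tau\ge1$ it returns any stored point. For $\tau<1$ it returns the query point if that is stored, and $\bot$ otherwise.

For $k=1$ and $z=n-2$, the center must belong to the pair. With $Q$ distance evaluations, this happens with probability at most $Q/\binom n2+2/n$. $\square$

## 5 Conclusion

Fast dynamic $k$-center clustering with exact budgets does not require bounded doubling dimension. Dynamic near neighbor search suffices, at a polylogarithmic cost in time and a constant-factor cost in the ratio. In the sense of Theorem 1.3, it is also necessary.

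We have not optimized the constant $71$. We do not know whether a ratio such as $3+\varepsilon$ is possible with polylogarithmic update time in planar graphs. It also remains open whether our bounds can be made worst-case, and whether the converse holds with only polylogarithmic overhead.

## A Maintaining the data structure

We fix a scale and a level. Cores and rings are stored in arrays, so that we can sample from them in constant time. We keep near neighbor structures of radius $\tau$ for $W$, for the loose points, and for the seed points.

Each unit receives an identifier of $O(\log N)$ bits. For each bit position and bit value, we keep a near neighbor structure on the points of the unmatched units with that bit. With two queries we can search all unmatched units. With $O(\log N)$ queries we can search all unmatched units except a given unit $u$, by querying the structures that disagree with the identifier of $u$. One search of the first kind, followed if it succeeds by one of the second kind, computes the set $A(x)$ of Lemma 2.1.

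### A.1 Insertion and deletion

Let $g=\lceil q/10\rceil$ and $\pi=\min\{1,\gamma\ln N/g\}$. During an update, a point of $W$ may be *pending*, meaning that it is neither loose nor in a unit.

---
**Algorithm 2:** UPDATE($p$)

1. If $p$ is inserted, put it in a queue. If $p$ is deleted, remove it everywhere. If this leaves a seed with fewer than $0.9q$ points, dissolve its unit: its seed points join the queue and its ring points become pending.
2. Let the points $x$ of the queue *enter* $W$ one at a time, as pending points. After each entry, *scan* with probability $\pi$: repeatedly query $x$ in the structure for $W$ and remove the answer, until $\bot$ is returned.
   - If fewer than $q$ points were collected, put them back unchanged. They do not count as having left $W$.
   - Otherwise split them into new seeds with sizes in $[q,2q)$ and anchor $x$. These points leave $W$ and lose their previous status.
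3. Dissolve every bundle with fewer than $0.9q$ points. Its points become pending.
4. For each point of a new seed, repeatedly query it among the loose points and move the answer to the ring of that seed, until $\bot$ is returned.
5. Query each pending point among the seed points. If a seed point is returned, the pending point joins the ring of that seed. Otherwise it becomes loose.
6. New units, and units whose partner was dissolved, are unmatched. Call a point of an unmatched unit *fresh* if, during this update, it joined the unit or the unit lost its partner. For each fresh point whose unit is still unmatched, search the other unmatched units. If a point is returned, match the two units.

Whenever a ring reaches $q$ points in Step 4 or 5, these points are split off as a new bundle with the same anchor.

---

**Proof of Lemma 2.1.** The size bounds in (I1) are enforced directly. Seed points are within one hop of their anchor. A point joins a ring only if it is within one hop of a point of the seed. This gives the distance bound for rings and bundles.

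For (I2), suppose that a loose point and a seed point are adjacent after an update. By Step 5, the loose point did not become loose in this update. By Step 4, the seed is not new. So the two points violated (I2) before the update, which is impossible by induction.

For (I3), suppose that two adjacent points lie in different unmatched units after an update. By induction one of them is fresh, and its search in Step 6 would have succeeded. When two units are matched, they have points within one hop of each other. Their anchors are thus within $2+1+2$ hops.

We turn to (I4). If $q=1$, then $\pi=1$ and every entering point immediately joins a seed, so $W$ is empty. Let $q\ge2$ and fix one entry of a point $v$. Call a later entry of a point $x$ a *threat* if, at that moment,

- $v$ has not left $W$,
- $x$ is adjacent to $v$, and
- at least $q$ points of $W$, counting $x$, are adjacent to $x$.

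Whether an entry is a threat is determined before its coin is tossed. A scan collects all points of $W$ adjacent to $x$, so a scan at a threat removes $v$ from $W$. Hence $v$ survives $g$ threats with probability at most $(1-\pi)^g\le N^{-\gamma}$. There are at most $10N$ entries by Lemma A.1 below. So w.h.p. no point survives $g$ threats after any of its entries.

Now let $\{x_1,\dots,x_m\}\subseteq W$ be a clique with $m\ge q$, ordered by most recent entry. The entries of $x_q,\dots,x_m$ are threats that $x_1$ survived. Thus $m-q+1\le g-1\le(q-1)/10$, which gives $m\le\lambda^-$. Cliques with $m\le q-1$ satisfy this bound as well. $\square$

**Lemma A.1** (Number of changes). *In the first $t$ updates there are at most $10t$ entries. Points change their status or unit $O(t)$ times. Units are created, dissolved, matched or unmatched $O(t/q)$ times.*

*Proof.* Seeds lose points only by deletion, and a seed loses more than $q/10$ points before it is dissolved. So at most $10t/q$ seeds are dissolved. The number of entries is therefore at most $t+0.9q\cdot10t/q=10t$. It follows that points join seeds at most $10t$ times.

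A bundle loses a point only if the point is deleted or joins a seed. So at most $110t/q$ bundles are dissolved. A point becomes pending only through an entry or a dissolution, which happens $O(t)$ times in total. Between two such events, a point becomes loose, joins a ring, and joins a bundle at most once each. This bounds the changes of status.

Each new unit receives at least $q$ points, so $O(t/q)$ units are created. A pair is broken only when one of its units is dissolved, so $O(t/q)$ pairs are formed. $\square$

### A.2 The sketches

Fix $K$ and let $\sigma=\lceil\gamma K\ln N\rceil\ge70K$. The sketch consists of *layers* $\mathcal U_1\supseteq\mathcal U_2\supseteq\cdots$, where $\mathcal U_1$ is the set of matched units.

---
**Procedure** BUILD($i$)

1. Discard the samples of layer $i$ and all later layers. Set $m_i=|\mathcal U_i|$. If $m_i\le\sigma$, stop.
2. Draw $\sigma$ independent *samples*, each a uniform core point of a uniform unit of $\mathcal U_i$. Put them into a near neighbor structure.
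3. Query all core points of all units in $\mathcal U_i$. *Attach* each unit with a successful query to one sample that was returned for it.
4. If fewer than $m_i/2$ units are attached, stop; layer $i$ is *blocked*. Otherwise let $\mathcal U_{i+1}$ be the unattached units and call BUILD($i+1$).

---

The sketch is blocked if its last layer is. Otherwise its groups are the nonempty sets of units attached to one sample, together with one group for each unit of the last layer.

After Algorithm 2, we add the newly matched units to all layers, without attaching them. We remove the units that are no longer matched. Each such addition or removal is a *change*. We then call BUILD($i$) for the first layer $i$, if any, that has seen more than $m_i/10$ changes since it was built.

**Proof of Lemma 2.2.** We always have $m_{i+1}\le m_i/2+m_i/10$, so there are $O(\log N)$ layers. A last layer that is not blocked has at most $1.1\sigma$ units. This gives $O(\sigma\log N)$ groups. The anchor of an attached unit is within $3$ hops of its sample, so anchors in one group are within $6$ hops.

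Call an execution of Step 2 *favorable* if, just before it, there are $K$ disjoint cliques with the following property: for at least $0.8m_i$ units of $\mathcal U_i$, at least a fifth of the core lies in their union. We claim that w.h.p. no favorable execution blocks its layer.

Fix such cliques before sampling. Call a clique *heavy* if one sample falls into it with probability at least $1/(20K)$. W.h.p. every heavy clique contains a sample. Then every unit whose core meets a heavy clique is attached. The other cliques have total probability at most $1/20$. Each of the $0.8m_i$ units that is not attached contributes at least $1/(5m_i)$ to this probability. So at most $m_i/4$ of them are not attached, and at least $0.55m_i$ are. This proves the claim.

Now consider a query with $\tau\ge2\,\mathrm{OPT}$ and $k\le K$. Suppose that layer $i$ is blocked and $|Y|<n-z$. Let $O$ be the union of the $k$ disjoint cliques of an optimal solution. Each of these cliques has fewer than $3q$ points outside $Y$. Indeed, if it has no seed point, this follows from (I4). Otherwise it has no loose point by (I2), and it meets at most one unmatched unit by (I3). Since $|Y|<|O|$, we get
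$$|Y\setminus O|<|O\setminus Y|<3qk .$$

Cores have at least $0.9q$ points. So fewer than $3k/0.45<7k\le m_i/10$ matched units have less than $0.45q$ core points in $O$. At least $0.9m_i$ of the units present when layer $i$ was built are still matched. Hence at least $0.8m_i$ of them now have at least $0.45q$ core points in $O$.

Cores only shrink and have fewer than $2q$ points. So these points formed more than a fifth of their cores when the layer was built. That execution was favorable, which contradicts the claim. $\square$

### A.3 Update time

**Proof of Lemma 2.3.** Consider the first $t$ updates and apply Lemma A.1.

The expected number of scans is at most $10t\pi=O(t\log N/q)$. A scan costs $O(q)$ near neighbor operations, plus $O(1)$ for each point that joins a seed. Every change of status of a point costs $O(\log N)$ operations. Matching or unmatching a unit costs $O(q\log N)$ operations. This includes the searches of Step 6. So Algorithm 2 takes expected total time $O(tT\log N)$.

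For the list $\mathcal L_j$, each unit of level $j-1$ stores how many of its points are in $Y_j$. These counters, the unit sizes and the set of pieces change $O(t)$ times. So the list, the total sizes and the sorted order of the unmatched units can be maintained in time $O(t\log N)$.

Suppose that BUILD($i$) is called after $w$ changes to layer $i$. The layer then has at most $11w$ units. The sizes at least halve in each recursive call, so the total cost is $O(qwT)$. Each change is counted in $O(\log N)$ layers of each of the $O(\log N)$ sketches, and there are $O(t/q)$ changes. The sketches therefore take total time $O(tT\log^2N)$. $\square$

## B Omitted Proofs

**Proof of Corollary 1.2.** Suppose that each vertex $v$ has a set of at most $b$ *hubs* $h$, with numbers $\delta(v,h)$, such that for all vertices $u,v$,
$$d(u,v)\le\min_{h\text{ common to }u,v}\big(\delta(u,h)+\delta(v,h)\big)\le c\cdot d(u,v).$$
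For each hub $h$, keep the stored points that have this hub sorted by $\delta(\cdot,h)$. A query $u$ inspects the first point $v$ at each of its hubs. It returns $v$ if $\delta(u,h)+\delta(v,h)\le c\tau$, and $\bot$ if this holds at no hub. This is a deterministic $c$-near neighbor structure with $T=O(b\log(N+|M|))$.

(1) By [11, Theorem 1.8], a graph excluding a fixed minor has $O(1)$ trees that contain its vertices, never shorten a distance, and preserve each distance up to a factor $1.01$ in at least one tree. We may assume that each tree has $O(|M|)$ nodes. Let the hubs of $v$ be its ancestors in centroid decompositions of these trees, and let $\delta$ be the tree distance. Then $b=O(\log|M|)$ and $c=1.01$, so $71c<72$.

(2) The bunches and pivots of Thorup and Zwick [18] are hubs with $\delta=d$, $c=2\ell-1$ and $b=O(\ell|M|^{1/\ell}\log|M|)$.

(3) For $\beta>0$, [2, Theorem 3] gives a randomized structure for adaptive operations on at most $N$ points in a ball of radius $\Delta$ in $\mathbb R^\nu$. It returns a point whose distance to the query is at most $O(c)$ times the minimum, plus $\beta$. Its amortized time per operation is $\nu^2N^{1/c^2+o(1)}\log(\Delta/\beta)$. We take $\beta=\tau$, use the closest answer of $O(\log N)$ independent copies, and check its distance. This is an $O(c)$-near neighbor structure.

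In each case the claim follows from Theorem 1.1. $\square$
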